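# Faster pricing and a near-linear time approximation of the column generation bound for minimum sum-of-squares clustering in fixed dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** Minimum sum-of-squares clustering (MSSC) asks for a partition of $n$ points of $\mathbb R^s$ into $k$ clusters with the least total squared distance to the cluster centroids. Aloise, Hansen and Liberti solved the auxiliary problem of column generation for MSSC in $O(n^3)$ time in the plane, and $O(n^2\log n)$ was obtained later. For fixed $s\ge2$, and without branching constraints that separate entities, we solve it exactly in $O(n\log n+n\Delta^{s-1})$ time. Here $\Delta\le n$ is the depth of the family of balls defined by the dual variables. A cluster whose price minus cost is within a factor $1-\varepsilon$ of the best is found in $O(n\log n+n\varepsilon^{-(s-1)/2})$ time. Both exponents are optimal unless cliques in uniform hypergraphs can be detected polynomially faster than by enumeration. We then treat the whole linear relaxation at the root node. For every $k$, starting from any partition into $k$ clusters of cost $F$, a dual feasible solution within $\varepsilon F$ of the optimum is computed in $O(n\varepsilon^{-s-5}\log^4(n/\varepsilon))$ time.

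**Keywords** clustering, sum-of-squares, column generation, quadtrees, approximation schemes

## 1 Introduction

Cluster analysis seeks homogeneous groups in a set of entities. When the entities are points of $\mathbb R^s$, homogeneity is often measured by the squared distances from the points to the centroids of their groups. Finding the best partition of $n$ entities into $k$ clusters for this criterion is minimum sum-of-squares clustering (MSSC). It is NP-hard for $k=2$ in general dimension [2], and in the plane for general $k$ [22].

Column generation was applied to MSSC by du Merle et al. [11]. Each iteration requires an auxiliary problem to be solved, namely the search for a cluster of least reduced cost. Aloise, Hansen and Liberti [3] associated a ball with each entity and showed that only the regions formed by these balls need be examined. Completing an algorithm of Drezner, Mehrez and Wesolowsky [10], they obtained $O(n^3)$ time in the plane. For higher dimensions they gave an enumerative method based on cliques. Their planar algorithm is used in the solver of Sudoso and Aloise [25].

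Liu and Jiang [21] minimize a sum of truncated quadratic functions in the plane in $O(n^2\log n)$ time, which covers the auxiliary problem. Near-quadratic constructions of arrangements of curves [12] can also be used, and Sharir [24] bounded the number of regions in terms of the depth of the discs. In dimension $s$ such methods visit up to $\Theta(n^s)$ regions (see also Müller, Schöbel and Schuhmacher [23]). Near-linear approximation schemes are known for related objectives, such as maximum depth [5] and sums of identical kernels [6].

The linear relaxation itself is more expensive. The cutting plane method of Jiang et al. [19] makes about $n$ calls to the auxiliary problem, which gives roughly cubic time in the plane. The multiplicative methods of Young [26] apply once the centers are discretized. However, their time grows with the number of pairs formed by an entity and a candidate center, and they satisfy a cardinality constraint only approximately.

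We prove the following for every fixed $s\ge2$. The algorithms are deterministic.

(i) Without branching constraints, the auxiliary problem is solved exactly in $O(n\log n+n\Delta^{s-1})$ time, where $\Delta$ is the largest number of balls with a common point (Theorem 1). This is at most $O(n^s)$.

(ii) In the same setting, its objective, written as price minus cost, is maximized within a factor $1-\varepsilon$ in $O(n\log n+n\varepsilon^{-(s-1)/2})$ time (Theorem 2). In the plane this is $O(n\log n+n/\sqrt\varepsilon)$.

(iii) Given a partition into $k$ clusters of cost $F$, the dual of the root relaxation is solved within $\varepsilon F$ in $O(n\varepsilon^{-s-5}\log^4(n/\varepsilon))$ time (Theorem 3). The bound does not depend on $k$, and the cardinality constraint is not relaxed.

(iv) A polynomial improvement of (i) or (ii), at any scale $\Delta=\varepsilon^{-1/2}=n^\beta$ with $0<\beta\le 1$, would refute the hyperclique hypothesis of [20] (Theorem 4).

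In the planar worst case, (i) gains only a logarithmic factor over [21], and (iv) indicates that no power of $n$ can be gained. The polynomial gains in the worst case are (ii) and (iii). In particular, for fixed accuracy, the whole column generation takes asymptotically less time than one worst-case call to the earlier algorithms for the auxiliary problem. We know of no previous near-linear algorithm with the guarantee (iii).

Section 2 fixes the formulation. Section 3 treats the auxiliary problem and discusses branching. Section 4 is devoted to the linear relaxation and Section 5 to the lower bound. Section 6 concludes.

## 2 Column generation revisited

Let the entities be at $p_1,\dots,p_n\in\mathbb R^s$, with $n\ge 2$. For a non-empty $S\subseteq\{1,\dots,n\}$, let $y_S$ be its centroid and $c(S)=\sum_{i\in S}\|p_i-y_S\|^2$ its cost. For a vector $\lambda$, write $\lambda(S)=\sum_{i\in S}\lambda_i$. The relaxation solved in [3,11] is

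$$
f=\min\Big\{\sum_S c(S)z_S:\ \sum_{S\ni i}z_S\ge1\ \ \forall i,\quad \sum_S z_S\le k,\quad z\ge0\Big\},\tag{1}
$$

and its dual is

$$
f=\max\Big\{\sum_{i=1}^n\lambda_i-k\sigma:\ \lambda(S)-c(S)\le\sigma\ \ \forall S,\quad \lambda\ge0,\ \sigma\ge0\Big\}.\tag{2}
$$

Every feasible solution of (2) certifies a lower bound for MSSC.

### 2.1 Auxiliary problem

Call $\lambda_i$ the *price* of entity $i$ and $g(S)=\lambda(S)-c(S)$ the *gain* of $S$, with $g(\emptyset)=0$. The reduced cost of $S$ is $\sigma-g(S)$, so the auxiliary problem is to find $g^*=\max_S g(S)$. By Huygens' identity, for all $y\in\mathbb R^s$,

$$
\sum_{i\in S}\big(\lambda_i-\|p_i-y\|^2\big)=g(S)-|S|\,\|y-y_S\|^2.\tag{3}
$$

Let $B_i$ be the open ball of radius $r_i=\sqrt{\lambda_i}$ centered at $p_i$. Put $S(y)=\{i:y\in B_i\}$ and $\Delta=\max_y|S(y)|$. With $x_+=\max\{x,0\}$, define

$$
G_\lambda(y)=\sum_{i=1}^n\big(\lambda_i-\|p_i-y\|^2\big)_+ .
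$$

From (3), $G_\lambda(y)\le g(S(y))$ and $g(S)\le G_\lambda(y_S)$. Hence $g^*=\max_yG_\lambda(y)$, as observed in [3], and the cluster constraints of (2) say that $G_\lambda\le\sigma$ everywhere.

Throughout, $s\ge2$ is fixed, constants may depend on $s$, and $0<\varepsilon\le1$. A *dyadic cube* is a set $h(z+[0,1)^s)$, where $z\in\mathbb Z^s$ and the side $h$ is an integer power of two. Its *children* are its $2^s$ dyadic subcubes of side $h/2$.

We count arithmetic operations in the usual model for quadtrees, which includes floors, binary logarithms and finding the smallest dyadic cube containing two others. In this model the inclusion forest of $O(n)$ dyadic cubes is built in $O(n\log n)$ time [17, Chapter 2]. For integer data of $O(\log n)$ bits and $\varepsilon\ge n^{-O(1)}$, Algorithms 1 and 2 below need only numbers of $O(\log n)$ bits.

## 3 A geometric approach

We subdivide space into cubes, as in the big square–small square method of location theory [16]. What has to be found are stopping rules that give the stated times for arbitrary prices.

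Entities of zero price can be removed, so assume that all $\lambda_i>0$. Let $S^*$ be a set of maximum gain and $y^*$ its centroid. The exchange argument of Hartigan [18] shows that $y^*$ stays away from all spheres.

**Proposition 1** *We have $S^*=S(y^*)$, and the distance from $y^*$ to the boundary of $B_i$ is at least $r_i/(4|S^*|)$ for all $i$.*

*Proof* Let $m=|S^*|$ and $d=\|p_i-y^*\|$. If $i\notin S^*$, adding $i$ changes the gain by $\lambda_i-md^2/(m+1)\le0$. So $d\ge r_i\sqrt{1+1/m}\ge r_i(1+1/(4m))$. If $i\in S^*$ and $m\ge2$, removing $i$ changes the gain by $md^2/(m-1)-\lambda_i\le0$. So $d\le r_i\sqrt{1-1/m}\le r_i(1-1/(2m))$. If $S^*=\{i\}$, then $d=0$. □

Next, many large balls cannot meet a cube without overlapping deeply. Set $\gamma=(8s)^{-s}$.

**Proposition 2** *If $m$ balls of radius at least $h/4$ meet a cube of side $h$, there is a point $y$ at which $\lambda_i-\|p_i-y\|^2\ge h^2/32$ for at least $\gamma m$ of them. In particular, $m\le\Delta/\gamma$ and $\gamma mh^2/32\le g^*$.*

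*Proof* For each of these balls there is a point $z_i$ within $h/4$ of the cube with $\|z_i-p_i\|\le r_i-h/4$. On the ball of radius $h/8$ around $z_i$ we have $\lambda_i-\|p_i-y\|^2\ge r_ih/8\ge h^2/32$. This small ball lies in the concentric cube of side $2h$. It contains a cube of side $h/(4s)$, so it fills at least a fraction $\gamma$ of the volume. Some point therefore belongs to at least $\gamma m$ of the small balls. □

We also use a standard fact: inside a dyadic cube of side $H$, a sphere meets the closures of $O((H/h)^{s-1})$ dyadic cubes of side $h\le H$. Indeed, these cubes lie within $\sqrt s\,h$ of the boundary of a convex set of diameter $O(H)$, and that neighborhood has volume $O(hH^{s-1})$.

Both algorithms associate with a cube $Q$ a set $M(Q)$ of balls meeting it. Let $X(Q)\subseteq M(Q)$ consist of those which do not contain the closure of $Q$. Their boundaries meet this closure. To *examine* $Q$ is to compute the gain of

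$$
S_Q=\{i\in M(Q):B_i\text{ contains the center of }Q\}.
$$

We store $X(Q)$ as a list. For the other members of $M(Q)$ we store only the sums of $1$, $p_i$ and $\lambda_i-\|p_i\|^2$. Since

$$
g(S)=\sum_{i\in S}(\lambda_i-\|p_i\|^2)+\frac1{|S|}\Big\|\sum_{i\in S}p_i\Big\|^2,
$$

examining $Q$ and passing its balls on to its children take $O(1+|X(Q)|)$ time. Only the best set $S_Q$ is written out, at the end.

**Proposition 3** *Suppose that $y^*\in Q$ and $S^*\subseteq M(Q)$. Then $g(S_Q)\ge g^*-|M(Q)|\operatorname{diam}(Q)^2$. If $X(Q)=\emptyset$, then $S_Q=S^*$.*

*Proof* Let $y$ be the center of $Q$. Among the subsets of $M(Q)$, the set $S_Q$ maximizes the left side of (3). Hence $g(S_Q)\ge g^*-|S^*|\,\|y-y^*\|^2$. If $X(Q)=\emptyset$, then $S_Q=M(Q)\subseteq S(y^*)=S^*$. □

Finally, let $\ell_i$ be the power of two with $2r_i\le\ell_i<4r_i$. We *attach* $B_i$ to the dyadic cubes of side $\ell_i$ that it meets, of which there are at most $2^s$. A cube with an attached ball is called a *root*.

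### 3.1 Exact solution

Here $M(Q)$ is the set of balls $B_i$ which meet $Q$ and have $\ell_i\ge\operatorname{side}(Q)$. If $Q$ is not a root, all these balls are inherited from its parent.

**Algorithm 1**

1. Build the inclusion forest of the roots.
2. Going down the forest, form $M(R)$ for each root $R$. It consists of the balls attached to $R$ and of the balls of $M(R')$ which meet $R$, where $R'$ is the smallest root strictly containing $R$, if any.
3. Apply the following steps to each root, taken as $Q$.
   - (a) Examine $Q$.
   - (b) Stop if $X(Q)=\emptyset$, or if $r_i>4|M(Q)|\operatorname{diam}(Q)$ for some $i\in X(Q)$.
   - (c) Otherwise *split* $Q$, i.e., apply (a)–(c) to each child which is not a root.
4. Return the best set examined.

**Theorem 1** *Algorithm 1 finds a set of maximum gain in $O(n\log n+n\Delta^{s-1})$ time.*

*Proof* The balls of $M(R)$ have radius larger than $\operatorname{side}(R)/4$. By step (b), the recursion below a root thus has depth $O(\log n)$.

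For each $i\in S^*$, the dyadic cube of side $\ell_i$ containing $y^*$ is a root. Let $R$ be the smallest root containing $y^*$. Then $S^*\subseteq M(Q)$ for every dyadic cube with $y^*\in Q\subseteq R$, and none of these cubes except $R$ is a root. So the algorithm descends through them until it stops at one, say $Q$. If the second test of (b) held there, the boundary of $B_i$ would pass within $\operatorname{diam}(Q)<r_i/(4|S^*|)$ of $y^*$, contrary to Proposition 1. Hence $X(Q)=\emptyset$, and $S_Q=S^*$ by Proposition 3.

By Proposition 2, $|M(Q)|=O(\Delta)$ for all $Q$. Steps 1 and 2 and the examination of the $O(n)$ roots therefore take $O(n\log n+n\Delta)$ time. To recognize roots in step (c), we pass down with each cube the maximal roots strictly inside it. Each root is carried through $O(\log n)$ levels, for a total of $O(n\log n)$.

No cube is examined twice, so the remaining time is proportional to the number of pairs $(i,Q)$ with $Q$ split and $i\in X(Q)$. For such a pair, with $Q$ of side $h$, step (b) gives $1\le\ell_i/h=O(\Delta)$. For given $i$ and $h$ there are $O((\ell_i/h)^{s-1})$ pairs. As $s\ge2$, the sum over $h$ is geometric and equals $O(\Delta^{s-1})$ for each $i$. □

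No general position assumption is needed, and the time does not depend on the ratios between the prices.

### 3.2 Approximate solution

Now let $M(Q)$ be the set of all balls meeting $Q$. Let $a(R)$ be the number of balls attached to the root $R$, and put

$$
L=\max_R\ a(R)\operatorname{side}(R)^2 .
$$

This number is found by sorting in $O(n\log n)$ time. By Proposition 2, $\gamma L/32\le g^*$.

**Algorithm 2**

1. Compute $L$ and the dyadic cubes of side $\max_i\ell_i$ which meet a ball.
2. Apply the following steps to each of these cubes, taken as $Q$.
   - (a) Examine $Q$.
   - (b) Stop if $X(Q)=\emptyset$ or $|M(Q)|\operatorname{diam}(Q)^2\le\varepsilon\gamma L/32$.
   - (c) Otherwise split $Q$, i.e., apply (a)–(c) to all its children.
3. Return the best set examined.

A large sphere may have to be followed into very small cubes where it passes through a group of small balls. The proof charges this work to the small balls.

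**Theorem 2** *Algorithm 2 finds a set of gain at least $(1-\varepsilon)g^*$ in $O(n\log n+n\varepsilon^{-(s-1)/2})$ time.*

*Proof* The guarantee follows from Proposition 3, applied to the last cube examined which contains $y^*$. Since $L\ge\max_i\ell_i^2$, there are $O(\log(n/\varepsilon))$ levels. We must again count the pairs $(j,Q)$ with $Q$ split and $j\in X(Q)$.

Let $t$ be the least power of two with $t^2\ge128s/(\gamma\varepsilon)$. Fix the side $h$ of $Q$, and set $H=th$ and $b=2L/H^2$. Call $B_i$ *large* if $\ell_i\ge H$ and *small* otherwise.

A large ball meeting a dyadic cube of side at most $H$ is attached to one of the cubes of sides $H,2H,4H,\dots$ containing it. So at most $(L/H^2)(1+1/4+\cdots)\le b$ large balls meet such a cube. On the other hand, a split cube of side $h$ satisfies

$$
|M(Q)|>\frac{\varepsilon\gamma L}{32sh^2}\ge2b .
$$

It therefore meets more than $b$ small balls.

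For a small ball put $h_i=\max\{\ell_i,h\}\le H$, and let $Z_h=\sum_{i\text{ small}}(h_i/h)^{s-1}$. There are $O(Z_h)$ pairs $(j,Q)$ with $j$ small.

For the other pairs, count the triples $(i,j,Q)$ with $Q$ split, $j\in X(Q)$ large and $i\in M(Q)$ small. Each pair gives more than $b$ triples. Given $i$, the cube $Q$ lies in one of at most $2^s$ dyadic cubes of side $h_i$. Each of these meets at most $b$ large balls, and each such ball accounts for $O((h_i/h)^{s-1})$ cubes $Q$ in it. There are thus $O(bZ_h)$ triples, and $O(Z_h)$ pairs.

In the sum of the $Z_h$ over all levels, ball $i$ contributes $1$ at each level with $h>\ell_i$. The levels with $1\le\ell_i/h<t$ contribute a geometric sum $O(t^{s-1})$. The total is $O(n\log(n/\varepsilon)+nt^{s-1})$, which is within the stated bound. □

If $S$ is the set returned, then $(\lambda,\,g(S)/(1-\varepsilon))$ is feasible for (2). Each call thus also yields a valid lower bound.

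### 3.3 Branching

The branching rule of [3] forces some pairs of entities together and others apart. Constraints of the first kind divide the entities into classes. Replace each member of a class $C$ by an entity at $y_C$ with price $g(C)/|C|$, and delete the class if this price is not positive. By (3), the gain of every union of remaining classes is unchanged. Since Algorithms 1 and 2 never separate identical balls, Theorems 1 and 2 remain valid, with $\Delta$ measured on the new balls.

Constraints of the second kind define a *conflict graph* on the classes. The feasible clusters are its stable sets, and we do not claim the above running times in this case. For approximation, however, the geometry adds little to the difficulty of the stable set problem.

**Proposition 4** *Under any consistent branching constraints, a feasible cluster with at least $1-\varepsilon$ times the best feasible gain can be found by solving $O(n\varepsilon^{-s/2})$ maximum weight stable set problems in the conflict graph.*

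*Proof* Let $S$ be a best feasible cluster, minimal under inclusion. We may assume that $g(S)>0$. All its balls contain $y_S$, since otherwise a class could be dropped without loss by (3). Let $r$ be their least radius. Every set $S\cap S(y)$ is feasible, so Proposition 2 with $h=4r$ gives $g(S)\ge\gamma|S|r^2/2$.

For each ball $B_i$ take a grid of $O(\varepsilon^{-s/2})$ points which comes within $r_i\sqrt{\gamma\varepsilon/2}$ of every point of $B_i$. Some grid point $y$ then satisfies $|S|\,\|y-y_S\|^2\le\varepsilon g(S)$. At each grid point, give each class $C$ the weight $\sum_{i\in C}(\lambda_i-\|p_i-y\|^2)$ and find a stable set of maximum weight. By (3), the best of these sets has gain at least $(1-\varepsilon)g(S)$. □

This is a fully polynomial approximation scheme when, for instance, the conflict graph is bipartite.

## 4 Solving the linear relaxation

Calling Algorithm 2 once per column would take quadratic time when $k$ is of order $n$. There is a second difficulty. The objective of (2) is a difference, and $k\sigma$ can be far larger than $f$. A small relative error on the prices or on $\sigma$ may then destroy the bound.

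We overcome this with a starting partition into $k$ non-empty clusters, such as the heuristic one used in [3,11]. Let $F\ge f$ be its cost. We assume that $F>0$, since otherwise $f=0$.

### 4.1 Bounds on the dual variables

For an entity $i$ in cluster $C$ of the starting partition, put $\rho_i=\|p_i-y_C\|^2$ and

$$
u_i(\sigma)=\frac{\sigma}{|C|}+\frac5\varepsilon\Big(\rho_i+\frac{c(C)}{|C|}\Big).
$$

Then

$$
\sum_{i=1}^nu_i(\sigma)=k\sigma+U,\qquad\text{where }U=10F/\varepsilon .\tag{4}
$$

If we write $\lambda=u(\sigma)-\mu$, the objective of (2) becomes $U-\sum_i\mu_i$, and the term $k\sigma$ disappears. The next result will show that little is lost by imposing $\mu\ge0$. It is in the spirit of the dual-optimal inequalities of Ben Amor, Desrosiers and Valério de Carvalho [7]. Unlike the estimated dual bounds of [11], these bounds never need to be adjusted.

**Proposition 5** *Let $(\lambda,\sigma)$ be feasible for (2). There is $\lambda'\in\mathbb R^n$ with $\sum_i\lambda'_i=\sum_i\lambda_i$ and $\lambda'\le u(\sigma)$ such that*

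$$
\sum_{i=1}^n\big(\lambda'_i-(1+\varepsilon)\|p_i-y\|^2\big)_+\le\sigma\qquad\text{for all }y.\tag{5}
$$

*Proof* We treat each cluster $C$ of the starting partition separately. Let $b_i=4\rho_i/\varepsilon$, and let $\lambda_i'$ be the point of the interval $[w-b_i,w+b_i]$ closest to $\lambda_i$. By continuity, $w$ can be chosen so that $\lambda'(C)=\lambda(C)$. Then

$$
|C|w-4c(C)/\varepsilon\le\lambda(C)\le\sigma+c(C),
$$

which gives $\lambda_i'\le w+b_i\le u_i(\sigma)$.

Fix $y$ and put $d_i=\|p_i-y\|^2$. As $G_\lambda(y)\le\sigma$, it suffices to prove that

$$
\sum_{i\in C}\big(\lambda_i'-(1+\varepsilon)d_i\big)_+\le\sum_{i\in C}(\lambda_i-d_i)_+ .\tag{6}
$$

If no entity whose price was raised has a positive term on the left, (6) holds term by term.

Otherwise let $j$ be such an entity, so that $\lambda_j'=w-b_j>(1+\varepsilon)d_j$. For every $i\in C$ whose price was lowered,

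$$
d_i\le(1+\varepsilon)d_j+(1+1/\varepsilon)\|p_i-p_j\|^2\le(1+\varepsilon)d_j+b_i+b_j<w+b_i=\lambda_i' .
$$

Its term on the left is therefore at most $\lambda_i'-d_i=(\lambda_i-d_i)_++(\lambda_i'-\lambda_i)$. The last expression also bounds the term of every entity whose price was not lowered. Summing over $C$ gives (6), because $\lambda'(C)=\lambda(C)$. □

The range of $\sigma$ can be bounded as well.

**Proposition 6** *Problem (2) has an optimal solution with $f/n\le\sigma\le8nF$.*

*Proof* The constraints for singletons give $\lambda_i\le\sigma$, so $f\le n\sigma$ at any optimum.

Suppose that two centroids of the starting partition are within $5\sqrt F$ of each other. Merging their clusters gives $k-1$ clusters of total cost at most $F+25nF/4\le8nF$. Adding their constraints in (2) shows that $f+\sigma\le8nF$ at any optimum.

Otherwise take $\sigma=F$ and $\lambda_i=\rho_i+F/|C|$ for $i\in C$. The objective value is $F\ge f$, so only feasibility has to be checked. The ball $B_i$ lies within $(1+\sqrt2)\sqrt F<2.5\sqrt F$ of $y_C$. Hence each non-empty set $S=S(y)$ is contained in a single cluster $C$. Let $x=|S|/|C|$. Applying the Cauchy–Schwarz inequality to

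$$
|S|(y_S-y_C)=\sum_{i\in C}(\mathbf 1_{i\in S}-x)(p_i-y_C)
$$

gives $|S|\,\|y_S-y_C\|^2\le(1-x)c(C)$. Thus $G_\lambda(y)\le g(S)=xF+|S|\,\|y_S-y_C\|^2\le F$. □

### 4.2 Rounded distances

Let $\Lambda=\log(n/\varepsilon)$. For $\sigma\le8nF$ we have $u_i(\sigma)\le\sigma+U\le2nU$.

For each $i$, cover the ball of radius $\sqrt{2nU}$ around $p_i$ by $O(1)$ dyadic cubes, whose side is the least power of two not below this radius. Recursively replace a cube $Q$ by its children as long as

$$
\operatorname{diam}(Q)>\max\Big\{\frac\varepsilon4\operatorname{dist}(p_i,Q),\ \frac\varepsilon2\sqrt{F/n}\Big\}.
$$

There are $O(\Lambda)$ levels, with $O(\varepsilon^{-s})$ cubes on each. Let $W_i$ be the final family of disjoint cubes. Let $W$ be the set of all cubes created, final or not, over all $i$. Then $|W|=O(n\varepsilon^{-s}\Lambda)$.

Put $\tilde d_i(y)=\operatorname{dist}(p_i,Q)^2$ if $y\in Q\in W_i$, and $\tilde d_i(y)=\|p_i-y\|^2$ if $y$ is in no cube of $W_i$. Since $\|p_i-y\|\le\operatorname{dist}(p_i,Q)+\operatorname{diam}(Q)$ for $y\in Q$, the stopping rule gives

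$$
\tilde d_i(y)\le\|p_i-y\|^2\le(1+\varepsilon)\tilde d_i(y)+\frac{\varepsilon F}{2n}.\tag{7}
$$

For prices $\lambda\le u(\sigma)$, possibly negative, and for $Q\in W$, define

$$
A(Q)=\sum_{i:\,Q\in W_i}\big(\lambda_i-\operatorname{dist}(p_i,Q)^2\big)_+,\qquad
\Gamma(Q)=\sum_{Q'\in W,\ Q'\supseteq Q}A(Q').
$$

An entity occurs at most once in $\Gamma(Q)$. Those with a positive term form the *column* of $Q$.

Entity $i$ contributes nothing to $G_\lambda$ outside the cubes of $W_i$. So $G_\lambda(y)=0$ if no cube of $W$ contains $y$. Otherwise, by (7), $G_\lambda(y)\le\Gamma(Q)$ for the smallest $Q\in W$ containing $y$. It follows that

$$
\Gamma(Q)\le\sigma\ \text{ for all }Q\in W\quad\Longrightarrow\quad(\lambda_+,\sigma)\text{ is feasible for (2)},\tag{8}
$$

where $\lambda_+$ is the vector of positive parts.

We maintain each $A(Q)$ together with a doubly linked list of its positive terms. Changing one price then takes $O(\varepsilon^{-s}\Lambda)$ time. Evaluating $\Gamma(Q)$ takes $O(\Lambda)$ time, and listing its column $S$ takes $O(\Lambda+|S|)$ time.

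### 4.3 Generating columns in rounds

The restricted master problem is replaced by multiplicative updates, as in Garg and Könemann [15], organized in rounds as in Fleischer [14]. Chekuri, Har-Peled and Quanrud [8] combine such updates with geometric data structures for other problems. Here the updates act on the differences $\mu=u(\sigma)-\lambda$. Let $\eta=\varepsilon^2/30$ and $T=\lceil4\eta^{-2}\ln(2n)\rceil$.

**Algorithm 3**

1. Build $W$. Record the solution $\lambda=0$, $\sigma=0$.
2. For each $\sigma=8nF(1+\varepsilon)^{-j}$, $j=0,1,\dots$, such that $\sigma\ge\varepsilon F/(8n)$, set $\mu_i=U/n$ for all $i$. Keeping $\lambda=u(\sigma)-\mu$ throughout, repeat the following round $T$ times.
   - (a) Scan the cubes $Q\in W$. While $\Gamma(Q)>\sigma$, generate the column $S$ of $Q$ and multiply $\mu_i$ by $1+\eta$ for all $i\in S$.
   - (b) Record $(\lambda_+,\sigma)$.
   - (c) Divide all the $\mu_i$ by $1+\eta$.
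3. Return the best solution recorded.

**Theorem 3** *For fixed $s$ and any $k$, given a partition into $k$ clusters of cost $F$, a feasible solution of (2) with value at least $f-\varepsilon F$ can be computed in $O(n\varepsilon^{-s-5}\log^4(n/\varepsilon))$ time.*

*Proof* We show that Algorithm 3 attains $f-5\varepsilon F$ within this time. The result follows by running it with $\varepsilon/5$.

*Feasibility.* Prices only decrease during step (a). A cube already scanned thus keeps $\Gamma(Q)\le\sigma$ until step (b), and (8) applies.

*Time.* Fix $\sigma$. The variable $\mu_i$ is multiplied only when $\lambda_i>0$, and so only when $\mu_i<2nU$. It starts at $U/n$ and is divided $T$ times. Hence it is multiplied at most $T+1+\log_{1+\eta}(2n^2)=O(T)$ times. The columns generated are non-empty and have total size $O(nT)$. There are therefore $O(nT)$ price changes and $O(T|W|+nT)$ evaluations of $\Gamma$, which take $O(nT\varepsilon^{-s}\Lambda^2)$ time. We have $T=O(\varepsilon^{-4}\Lambda)$, and $O(\Lambda/\varepsilon)$ values of $\sigma$ are tried. This gives the stated bound, which also covers building $W$ by sorting.

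*A comparison solution.* If $f\le\varepsilon F$, the zero solution suffices. Otherwise let $(\lambda^*,\sigma^*)$ be given by Proposition 6. One of the values tried is $\sigma=\theta\sigma^*$ with $(1+\varepsilon)^{-3}\le\theta\le(1+\varepsilon)^{-2}$, and we consider this value from now on. Apply Proposition 5 to $(\lambda^*,\sigma^*)$ and put

$$
\hat\lambda_i=\theta(\lambda_i'-\varepsilon F/n).
$$

By (7), $(1+\varepsilon)\|p_i-y\|^2\le\tilde d_i(y)/\theta+\varepsilon F/n$. So (5) implies

$$
\sum_{i=1}^n\big(\hat\lambda_i-\tilde d_i(y)\big)_+\le\sigma\qquad\text{for all }y.\tag{9}
$$

Moreover $\hat\lambda\le\theta u(\sigma^*)\le u(\sigma)$, so $\hat\mu=u(\sigma)-\hat\lambda$ is non-negative. By (4), the sum $V$ of its components satisfies

$$
V\le U-\theta f+\varepsilon F\le1.1\,U.\tag{10}
$$

*Convergence.* Let $\nu_i=\hat\mu_i\,\eta/\ln(1+\eta)$, so that $\sum_i\nu_i\le(1+\eta)V\le2U$. With $0\ln0=0$, consider the relative entropy

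$$
\Phi=\sum_{i=1}^n\Big(\mu_i-\nu_i+\nu_i\ln\frac{\nu_i}{\mu_i}\Big)\ \ge0 .
$$

Initially $\Phi\le U+2U\ln(2n)\le4U\ln(2n)$.

When the column $S$ of $Q$ is generated, (9) gives, for any $y\in Q$,

$$
\sum_{i\in S}\big(\lambda_i-\tilde d_i(y)\big)=\Gamma(Q)>\sigma\ge\sum_{i\in S}\big(\hat\lambda_i-\tilde d_i(y)\big).
$$

Thus $\mu(S)<\hat\mu(S)$, and the update changes $\Phi$ by $\eta(\mu(S)-\hat\mu(S))<0$.

Let $V_t$ be the value of $\sum_i\mu_i$ at step (b) of round $t$. Step (c) changes $\Phi$ by $\eta(V-V_t/(1+\eta))$. As $\Phi$ stays non-negative,

$$
\frac1T\sum_{t=1}^T\frac{V_t}{1+\eta}\le V+\frac{4U\ln(2n)}{\eta T}\le V+\eta U .
$$

Some round therefore has $V_t\le V+3\eta U=V+\varepsilon F$. By (4) and (10), the solution recorded in that round has value at least

$$
U-V_t\ge\theta f-2\varepsilon F\ge f-5\varepsilon F,
$$

since $\theta\ge1-3\varepsilon$ and $f\le F$. □

Theorem 3 determines the relative gap $(F-f)/F$ at the root node within $\varepsilon$.

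The error can also be made relative to $f$. In fixed dimension, a constant-factor approximation for MSSC can be found in randomized $n\log^{O(1)}n$ time [9]. Serving each cluster from its best member at most doubles its cost. This turns a solution of (1) into one of the standard assignment relaxation with centers at the entities, whose integrality gap is bounded by a constant [1]. For such a starting partition, $F=O(f)$.

## 5 Limits to further improvement

We now show that the exponents in Theorems 1 and 2 are unlikely to be lowered. In this section algorithms work on words of $O(\log n)$ bits.

The starting point is the search for an integer point on which several linear forms take prescribed sets of values. Detecting arithmetic progressions is a planar case of this problem, which Fischer [13] uses to obtain quadratic lower bounds for other geometric problems.

**Proposition 7** *Fix $K$. Let $a_1,\dots,a_K$ be non-zero vectors of $\{0,\dots,\alpha\}^s$, beginning with the $s$ unit vectors and including $(1,\dots,1)$, and let $D\ge1$ be an integer. There are an integer $m=O(\alpha^4D)$ and a threshold $g_0$ with the following property. From any sets $V_1,\dots,V_K\subseteq\{0,\dots,D\}$ one can build, in $m\log^{O(1)}m$ time, an auxiliary problem with at most $m$ entities and integer data of $O(\log m)$ bits, such that:*

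- *$(1-m^{-2})g^*>g_0$ if some $x\in\mathbb Z^s$ has $a_t\cdot x\in V_t$ for all $t$;*
- *$g^*\le g_0$ otherwise.*

*Proof* Shift $x$ by $sD(1,\dots,1)$ and the sets $V_t$ accordingly. Their elements now lie between $D$ and $O(\alpha D)$. Let $A$ be the matrix with rows $a_t$ and let $E\subseteq\mathbb R^K$ be its range. Call $v\in\mathbb Z^K$ *admissible* if $v\ne0$ and $v_t\in V_t\cup\{0\}$ for all $t$.

A solution $x$ gives the admissible vector $Ax\in E$. Conversely, let $v=Ax$ be admissible. Then $x=(v_1,\dots,v_s)\neq0$, and its non-zero coordinates lie in $[sD,(s+1)D]$. If a coordinate were zero, their sum would be positive and less than $s^2D$, which the row $(1,\dots,1)$ forbids. So all $v_t$ are positive and $x$ is a solution. Furthermore, an admissible $v\notin E$ is at distance at least $1/(s\alpha)$ from $E$, because some $v_t-a_t\cdot(v_1,\dots,v_s)$ is a non-zero integer.

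Let $b_t=(A^TA)^{-1/2}a_t$. For $w\in\mathbb R^K$ we have

$$
\Big\|\sum_tw_tb_t\Big\|^2=\|w\|^2-\operatorname{dist}(w,E)^2 .
$$

Put $\tau=\kappa\alpha^2/D$, where $\kappa$ is a large constant. For each $t$, sort the distinct integers $\lceil\tau v^2\rceil$ with $v\in V_t\cup\{0\}$. For consecutive values $j<j'$, place a block of $j'-j$ entities at $b_t/(\sqrt j+\sqrt{j'})$. The blocks up to the value $j$ then contain $j$ entities, whose positions add up to $\sqrt j\,b_t$. There are $O(\alpha^4D)$ entities in all.

Set $\lambda_i=\|p_i\|^2$, so that $g(S)=\|\sum_{i\in S}p_i\|^2/|S|$. For each $t$, the set $S(y)=\{i:2p_i\cdot y>\|y\|^2\}$ consists of an initial sequence of whole blocks. By Proposition 1,

$$
g^*=1-\min_{v\text{ admissible}}\frac{\operatorname{dist}(\bar v,E)^2}{\|\bar v\|^2},\qquad\text{where }\bar v_t=\sqrt{\lceil\tau v_t^2\rceil/\tau}.
$$

Here $0\le\bar v_t-v_t\le1/(2\kappa\alpha^2)$ and $D\le\|\bar v\|=O(\alpha D)$.

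If there is no solution and $\kappa$ is large, then $\operatorname{dist}(\bar v,E)\ge1/(2s\alpha)$ for all admissible $v$. So $g^*\le1-4\zeta$, where $\zeta=\Theta(\alpha^{-4}D^{-2})$ does not depend on $\kappa$. If there is a solution, then $1-g^*\le K/(4\kappa^2\alpha^4D^2)$, which is at most $\zeta$ for large $\kappa$.

Take for $m$ a sufficiently large constant multiple of $\alpha^4D$, so that in particular $m^{-2}\le\zeta$. Round the coordinates to multiples of $m^{-4}$, keeping $\lambda_i=\|p_i\|^2$. Each $\sqrt{g(S)}$ changes by $O(m^{-7/2})$, so $g^*$ changes by at most $\zeta/2$. The threshold $1-3\zeta$ now separates the two cases as required. Multiplying coordinates by $m^4$, and prices and threshold by $m^8$, makes the data integral. □

A $q$-clique of an $r$-uniform hypergraph is a set of $q$ vertices of which every $r$ form an edge. The hyperclique hypothesis [20] states that, for fixed $q>r\ge3$, detecting one among $N$ vertices requires $N^{q-o(1)}$ time. It is unproved, so we state the result as a reduction.

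**Theorem 4** *Let $s\ge2$, $0<\beta\le1$ and $\delta>0$. Suppose that a set of gain at least $(1-n^{-2\beta})g^*$ can be found in $O(n^{1+\beta(s-1)-\delta})$ time for all instances in $\mathbb R^s$ with $\Delta\le n^\beta$ and integer data of $O(\log n)$ bits. Then there is $\delta'>0$ such that, for every $r\ge3$ and some $q>r$, $q$-cliques in $r$-uniform hypergraphs on $N$ vertices can be detected in $O(N^{(1-\delta')q})$ time.*

*Proof* We may assume that $\delta<\beta(s-1)$. Let $0<\xi<1/4$ be small. Choose distinct primes $\pi_1,\dots,\pi_r>r/\xi$, with product $P$. Let $q_0$ be large, and put $q_1=\lfloor(1/\beta-1)q_0\rfloor$ and $q=q_1+sq_0$.

Number the vertices from $0$ to $N-1$. Fix the first $q_1$ vertices of the clique in all possible ways, discarding the choices which already violate a constraint. Each choice leaves $sq_0$ variables, subject to constraints on at most $r$ variables each.

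Let $J$ consist of the first $q_0$ positive integers divisible by none of the $\pi_e$. Then $\max J\le\lceil q_0/(1-\xi)\rceil$. Name the variables $x_{l,j}$, for $1\le l\le s$ and $j\in J$, and write them as digits in base $B=sN$:

$$
x_l=\sum_{j\in J}x_{l,j}B^j .
$$

Each unit vector is given the set of all integers of this form.

The unused digit positions allow any $r$ variables to be read from one linear form. They play the role of the universal sets of Alon, Bukh and Sudakov [4]. Consider variables $x_{l_e,j_e}$, with $e$ running over at most $r$ values. By the Chinese remainder theorem there are $c_1,\dots,c_s\in\{0,\dots,P-1\}$ such that, for each $e$,

$$
c_{l_e}\equiv0,\qquad c_l\equiv j_e\ \ \text{for }l\ne l_e\pmod{\pi_e}.
$$

No carry occurs in the sum $\sum_lB^{c_l}x_l$. Its digit in position $j_e+c_{l_e}$ is $x_{l_e,j_e}$, since every other $x_l$ contributes its digit in a position divisible by $\pi_e$, which is zero. The constraints on these variables therefore say that $(B^{c_1},\dots,B^{c_s})\cdot x$ belongs to a certain set, which is listed by testing the digits of each possible value.

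Take one such form for each set of at most $r$ variables, and add $(1,\dots,1)$ with no restriction. Proposition 7 applies with $\alpha=B^P$ and $D=B^{\max J+P}$. The forms, and hence the threshold, are the same for all choices of the first $q_1$ vertices. For large $q_0$ and $N$, we have $m\le\bar m=N^{(1+2\xi)q_0}$.

Translate the resulting instances so that balls of different instances are disjoint. The maximum gain of their union is the largest of their maximum gains. The union has at most $N^{q_1}\bar m\le\bar m^{1/\beta}$ entities, and we add entities of zero price to reach $n=\lceil\bar m^{1/\beta}\rceil$. Then $\Delta\le n^\beta$ and $n^{-2\beta}\le m^{-2}$. One call to the assumed algorithm thus decides whether there is a clique.

The construction takes $n\log^{O(1)}n$ time, so the total time is $O(N^\omega)$ with

$$
\omega=(1+2\xi)\frac{q_0}\beta\big(1+\beta(s-1)-\delta\big),\qquad\text{while}\qquad q\ge\frac{q_0}\beta\big(1+\beta(s-1)\big)-1 .
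$$

For $\xi$ small and $q_0$ large, $\omega\le(1-\delta/(2s))q$. □

## 6 Conclusions

Two geometric facts remove the need to list all regions in the auxiliary problem of MSSC. An optimal centroid stays away from every sphere, and the optimal gain limits how many large balls can meet a cube. In fixed dimension they give an exact algorithm in $O(n\log n+n\Delta^{s-1})$ time and an approximate one in $O(n\log n+n\varepsilon^{-(s-1)/2})$ time. Both exponents are optimal under the hyperclique hypothesis. A third fact is that prices can be levelled within the clusters of any partition at little loss. This allows the root relaxation to be solved to fixed accuracy in near-linear time for every $k$.

These results are theoretical, and no computational experiments were made. The constants grow quickly with $s$, and the power of $1/\varepsilon$ in Theorem 3 is probably not the best possible. We leave open whether Theorem 3 extends to nodes at which entities are forced apart.
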